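# One Coupled Constraint Makes Zero-Sum Markov Games General-Sum: Hardness and Self-Enforcing Algorithms for Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum Markov games in which the players must keep expected total utilities within common budgets. Constrained Nash equilibria are tractable when the transitions are independent, the states are private, and the constraint is in expectation. We show that none of these three conditions can be dropped. Every two-player general-sum game embeds in a zero-sum game with one coupled constraint, so that every approximate constrained Nash equilibrium solves the original game. Finding one is therefore PPAD-hard at horizon three, and learning one takes $N^{2-o(1)}/\epsilon^2$ episodes with $N$ actions per player.

We then show that the learning algorithms themselves can be in equilibrium. For arbitrary unknown transitions and any number of constraints, we give a polynomial-time algorithm that is safe in self-play. Against every opponent, it secures the best guarantee compatible with safe self-play. Its regret and constraint violation are $\tilde O(T^{2/3})$ in every feasible game, and $\tilde O(\sqrt{T/\xi})$ when the minimax value can be realized with slack $\xi$. Both rates are optimal in $T$ and $\xi$ up to logarithmic factors.

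## 1. Introduction

Safe reinforcement learning (RL) asks an agent to collect reward while keeping quantities such as energy use or risk within a budget. For one agent, this is a linear program that can be learned by optimistic exploration (Efroni et al., 2020). Competition without constraints is also tractable: zero-sum Markov games (MGs) are solved by backward induction and learned with a number of samples linear in the number of actions (Bai et al., 2020). Zero-sum constrained MGs have both features (Altman and Shwartz, 2000; Altman and Solan, 2009).

Ding et al. (2023) gave a provably efficient algorithm for such games when each player moves on its own chain and sees only its own state. They asked for sample complexity lower bounds and for safe exploration in other models. We address two questions behind these requests. Is a zero-sum game with a coupled constraint tractable in general? And why would a competitor follow a safe algorithm, when ignoring the constraint may pay?

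**Contribution.** We prove that a single coupled constraint makes zero-sum games as hard as general-sum games (Theorem 1, with a converse in Proposition 4). This gives PPAD-hardness after any one of three small changes to the model of Ding et al. (Theorem 2). It also gives a nearly tight sample lower bound that grows with the product of the action counts (Theorem 3).

These obstacles disappear if equilibrium is required of the two algorithms over $T$ episodes. Our algorithm holds occasional unconstrained contests to learn the minimax value and reproduces that value safely in the other episodes. It is efficient in every feasible game (Theorem 5 and Corollary 6), and its rates are optimal (Theorem 7). A variant works without observing the opponent's actions (Theorem 8).

**Related Work.** Daskalakis et al. (2021) and Bernasconi and Castiglioni (2026) prove PPAD-hardness of min-max problems with nonconvex-nonconcave objectives. The closest results are those of Bernasconi et al. (2024) for convex-concave objectives and of Bernasconi et al. (2025) for correlated equilibria. Both use many constraints that differ between the players. Our hardness already holds for a bilinear objective and one common constraint.

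Every two-player game is the sum of a zero-sum game and a common-interest game (Kalai and Kalai, 2013). This suggests hardness of the equilibria in which both players use the same multiplier (Rosen, 1965). Our task is to exclude an easy equilibrium with any other pair of multipliers.

On the algorithmic side, Chen et al. (2022) study constrained correlated equilibria. Yu et al. (2021) enforce constraints against an arbitrary opponent, which in general costs part of the minimax value. Using repeated play to avoid equilibrium computation is due to Littman and Stone (2005), and equilibria of learning algorithms are due to Brafman and Tennenholtz (2004). Tossou et al. (2020) obtain a $T^{2/3}$ rate for a bargaining objective in unconstrained repeated games. Our confidence sets follow Rosenberg and Mansour (2019), and our optimistic play follows Xie et al. (2020).

## 2. Problem Setup

An episodic MG has a layered state space $X=X_0\cup\dots\cup X_L$ with single initial and terminal states. The min-player has actions $A$ and the max-player has actions $B$. A kernel $P(\cdot\mid x,a,b)$ leads from each layer to the next. The reward $r$ and the utilities $c_1,\dots,c_m$ are nonnegative functions of $(x,a,b)$, each summing to at most one along every path. The budgets are $d_j\in[0,1]$.

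During an episode, a player sees the states and its own actions, and its policy may use this whole history. The opponent's actions are disclosed when the episode ends. The occupancy measures $q(x,a,b,x')$ of joint behaviors form a polytope $\Delta(P)$, and $\langle q,f\rangle$ denotes the expected total of $f$. Define

$$\operatorname{slack}(q):=\min_j\big(d_j-\langle q,c_j\rangle\big).$$

We call $q$ *safe* if $\operatorname{slack}(q)\ge0$.

A *profile* is a pair of independently executed policies, or a finite public lottery over such pairs. Lotteries cover sequences of policies that meet the budgets only on average. A deviation may depend on the outcome of the lottery. A profile is an *$\epsilon$-equilibrium* if its slack is at least $-\epsilon$ and no safe unilateral deviation gains more than $\epsilon$.

**Assumption 1 (Feasibility).** Some $q\in\Delta(P)$ is safe.

A game has *unilateral slack* $s>0$ if every policy of either player has a response with slack at least $s$. Exact equilibria exist under this stronger condition (Altman and Shwartz, 2000).

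The *independent model* is that of Ding et al. (2023) with a fixed reward. Each player controls and observes only its own chain, with occupancy measure $q_1$ or $q_2$. The constraint is $\langle q_1,g\rangle+\langle q_2,h\rangle\le d$, where $g$ and $h$ are the means of independent random utilities. The expected reward $f(q_1,q_2)$ is bilinear.

In that model, $f(q_1,q_2')-f(q_1',q_2)$ is an antisymmetric bilinear game on the polytope of safe pairs. A linear program finds a safe pair $q$ that keeps it nonpositive against every safe $q'$. Taking $q_1'=q_1$ or $q_2'=q_2$ shows that this pair is an exact equilibrium.

**Learning Performance.** The players know $r$, $c_j$ and $d_j$, but not $P$. Let $v$ be the minimax value without constraints. Let $I=[v_-,v_+]$ be the range of $\langle q,r\rangle$ over safe $q\in\Delta(P)$. With $R^t$ and $C_j^t$ the realized totals in episode $t$, set

$$\mathrm{Regret}_1(T)=\sum_{t=1}^T\big(R^t-\max\{v,v_-\}\big),\qquad \mathrm{Regret}_2(T)=\sum_{t=1}^T\big(\min\{v,v_+\}-R^t\big),$$

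$$\mathrm{Violation}(T)=\max_j\Big[\sum_{t=1}^T\big(C_j^t-d_j\big)\Big]_+.$$

We want small violation in self-play. We also want each player's regret to be small against **every** opponent, including one that knows $P$ and ignores the budgets.

These benchmarks cannot be improved. The max-player can force an average reward of $v$, and safe play has average reward at least $v_-$. The other benchmark is symmetric. If $v\in I$, both equal $v$.

The *margin* of the game is

$$\xi:=\max\{\operatorname{slack}(q):\ q\in\Delta(P),\ \langle q,r\rangle=v\}.$$

Thus $\xi\ge0$ exactly when $v\in I$. If $\xi<0$, compactness gives

$$\zeta:=\min_{q\in\Delta(P)}\max\{|\langle q,r\rangle-v|,\ -\operatorname{slack}(q)\}>0.$$

Unilateral slack $s$ implies $\xi\ge s$: answer each minimax policy with slack $s$, and mix the two outcomes, whose rewards lie on opposite sides of $v$.

## 3. Hardness of Constrained Nash Equilibria

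Let $G$ be a finite two-player game with perfect recall and realized losses $\ell_1,\ell_2\in[0,1]$. The *gap* of a policy pair is the sum of the two players' gains from best responses.

Fix $\kappa$ such that $1/\kappa\ge5$ is an integer, and fix $0<\eta\le\kappa^2/36$. In the *lift* of $G$, the players first choose efforts $u$ and $w$ simultaneously from $\Gamma=\{0,\kappa,\dots,3\}$. They then play $G$. The max-player's effort $w$ stays hidden, and the min-player's effort $u$ is either announced or hidden. The total reward and utility are

$$R=\tfrac12u^2-\tfrac12w^2+\eta\big(\ell_1-u(\ell_1+\ell_2)\big),\qquad C=(3-u)+(3-w)+\eta(\ell_1+\ell_2).\tag{1}$$

The only constraint is $\mathbb E C\le5$.

Let $z$ be the outcome of the public lottery, together with $u$ if it is announced. Given $z$, the players act independently in $G$. A profile therefore induces a policy pair $\sigma_z$ of $G$.

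**Theorem 1 (Lifting).** *Every $(\eta\kappa/8)$-equilibrium of the lift satisfies $\mathbb E_z\operatorname{gap}(\sigma_z)\le11\kappa$.*

Effort is costly and saves budget, so each player sets its effort close to its own Lagrange multiplier. The budget forces the efforts to add up to about one. The last term of $R$ then compensates for however the multipliers are split, and player $i$ is left minimizing $\eta\ell_i$. The proof is in Appendix A.

**Theorem 2 (Computational Hardness).** *Consider the independent model with one constraint and horizon at most three. Computing an $\epsilon$-equilibrium for inverse-polynomial $\epsilon$ is PPAD-hard after any one of the following changes:*

- *(a) the max-player's transition may depend on the min-player's action;*
- *(b) the players see each other's states;*
- *(c) the constraint bounds the probability that the sum of the realized utilities exceeds a threshold.*

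*All the hard games have positive unilateral slack. In cases (a) and (b), the slack is at least $1/8$. In those two cases, under the exponential time hypothesis for PPAD, some constant $\epsilon$ requires time $N^{\log^{1-o(1)}N}$ with $N$ actions per player.*

**Theorem 3 (Sample Complexity).** *There are constants $\epsilon_0>0$ and $S_0$ with the following property. Consider MGs with horizon two, at most $S_0$ states, $N$ actions per player, one constraint, and unilateral slack $1/8$. For $\epsilon\le\epsilon_0$, any algorithm that returns an $\epsilon$-equilibrium of each such game with probability $0.9$ needs $N^{2-o(1)}/\epsilon^2$ episodes, even if it controls both players. The $o(1)$ term depends only on $N$.*

Without the constraint, $\tilde O(N/\epsilon^2)$ episodes suffice (Bai et al., 2020). With it, $\tilde O(N^2/\epsilon^2)$ suffice. Sample every first-step action pair until all values are accurate to $\epsilon/2$, and take an exact equilibrium of the empirical game with its budget raised by $\epsilon/2$.

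**Proposition 4 (Converse).** *Suppose there is one constraint and unilateral slack $s$, and let $\epsilon\le1$. A $2\epsilon$-equilibrium can be computed by solving, to gap $\epsilon$, $O(\log\frac{2}{s\epsilon})$ general-sum games with losses $R+\lambda C$ and $-R+\lambda C$, where $0\le\lambda\le2/s$.*

These three results are proved in Appendix B.

## 4. Proposed Algorithm

Algorithm 1 has two kinds of episodes. A *contest* ignores the budgets and narrows a confidence interval for $v$. A *settlement* reproduces the estimated value as safely as possible, and the slack it saves pays for later contests.

**Estimation of Confidence Sets.** Let $N^t(x,a,b)$ count the visits before episode $t$. Let $\bar P^t$ be the empirical kernel, taken uniform on the next layer at unvisited triples. For a failure probability $p$, put

$$\iota=\log\frac{16mT|X||A||B|}{p},\qquad \rho^t=\min\Big\{1,\sqrt{|X|\iota/\max\{1,N^t\}}\Big\}.$$

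Let $\Delta^t$ be the set of occupancy measures of kernels within total variation $\rho^t$ of $\bar P^t$ at every triple. This set has a linear description of polynomial size (Rosenberg and Mansour, 2019).

**Contest Step.** Solve the two unconstrained games with kernel $\bar P^t$ and rewards $r-\rho^t$ and $r+\rho^t$. Call their values $\underline v^t$ and $\overline v^t$. Let $\pi^t$ be a minimax Markov policy of the min-player in the first game, and $\mu^t$ one of the max-player in the second. Set $J^t=\bigcap_{k\le t}[\underline v^k,\overline v^k]$.

**Settlement Step.** Solve the linear program

$$\xi^t=\max\{\operatorname{slack}(q):\ q\in\Delta^t,\ \langle q,r\rangle\in J^t\}.$$

If $\xi^t\ge0$, let $\hat q^t$ be a maximizer. Otherwise let $\hat q^t$ be a safe point of $\Delta^t$ whose reward is nearest to $J^t$. Its joint policy plays $(a,b)$ at $x$ with probability proportional to $\sum_{x'}\hat q^t(x,a,b,x')$, and uniformly at states of zero mass. If either program is infeasible, the players use $(\pi^t,\mu^t)$ and earn no credit.

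Both players perform the same deterministic computations. A *script* is a joint policy whose action pairs are drawn with fresh public randomness, so any departure from it is visible after the episode.

---

**Algorithm 1: Upper Confidence Bound Contest and Settlement (UCB-CS)**

Start with credit $0$. In each episode $t=1,\dots,T$:

1. Update $\Delta^t$, $\pi^t$, $\mu^t$ and $J^t$.
2. If the opponent has ever departed from a script, play your own policy $\pi^t$ or $\mu^t$ with private randomness.
3. Otherwise, if the credit is at least $1$, hold a contest. Follow the script $(\pi^t,\mu^t)$ and subtract $1$ from the credit.
4. Otherwise, hold a settlement. Follow the script of $\hat q^t$. If $\xi^t\ge0$, add $\max\{\xi^t/2,\,T^{-1/3}\}$ to the credit.

---

Each episode takes two backward inductions and at most two linear programs. The algorithm does not need to know $\xi$.

**A Variant Without Monitoring.** Suppose $m=1$, the unilateral slack $s$ is known, and both players see each episode's total reward. Call a learner for an unconstrained zero-sum game *$D_0$-secure* if it has the following guarantee when tuned to $n\le T$ episodes. Against every opponent, with probability at least $1-p/(2T+4)$, its total loss on each initial segment exceeds the value times the segment's length by at most $D_0\sqrt n$.

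Divide time into blocks of one contest followed by $k=\lceil2/s\rceil$ ordinary episodes. For the contests, each player runs one copy of a secure learner for the reward, tuned to the number of blocks. A ledger $S$ starts at zero. After each ordinary episode, it gains that episode's reward minus the reward of the block's contest.

The max-player is *ahead* if $S>0$, and the min-player is ahead otherwise. Ordinary episodes are played as follows, with all copies tuned to $T$.

- The player who is ahead minimizes the utility, using a secure learner that is never restarted.
- The other player competes for reward, using a secure learner that is restarted whenever the lead changes.

## 5. Performance Guarantees

Let $D=L^{3/2}|X|\sqrt{|A||B|\iota}$ and

$$E(T)=\begin{cases}\min\{DT^{2/3},\ D\sqrt{T/\xi}\}&\text{if }\xi>0,\\[2pt] DT^{2/3}&\text{if }\xi=0,\\[2pt] \min\{DT^{2/3},\ D\sqrt T+D^2T^{1/3}/\zeta\}&\text{if }\xi<0.\end{cases}$$

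**Theorem 5 (Regret and Constraint Violation).** *Under Assumption 1, each of the following holds with probability at least $1-p$.*

- *(i) If player $i$ runs Algorithm 1 against any given opponent, then $\mathrm{Regret}_i(T)\le O(E(T))$.*
- *(ii) If both players run it, then $\mathrm{Violation}(T)\le O(E(T))$. The violation is zero if $\xi>0$ and $T\ge\max\{8/\xi^3,(36D/\xi)^2\}$.*

The rate is thus $\tilde O(\sqrt T)$ in every fixed game with $\xi\ne0$. If some joint policy has positive slack, as Ding et al. assume, convexity shows that $\xi=0$ requires $v$ to be an endpoint of $I$.

**Corollary 6 (Equilibrium of Algorithms).** *Let both players run Algorithm 1 with $p=1/T$.*

- *(i) If $v\in I$, no unilateral change of algorithm gains more than $O(E(T))$ in expected total reward, whether or not it respects the budgets.*
- *(ii) If some joint policy has slack $s_0>0$, no unilateral change that keeps the expected total utilities within $Td_j$ gains more than $O(E(T)/s_0)$.*

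Both results are proved in Appendix C. The condition in (i) is necessary. If $v\notin I$, safe play leaves one player a linear gain from its minimax policy. Hence safety can be made self-enforcing exactly when $v\in I$.

**Theorem 7 (Lower Bound).** *Let $0\le\xi\le1/2$ and $E>0$. Suppose that, in self-play, a pair of algorithms keeps both regrets and the violation at most $E$ with probability $3/4$ in every game with margin $\xi$, horizon two, two actions per player, and one constraint. Then*

$$E\ge\tfrac1{12}\min\{\sqrt{T/\xi},\ T^{2/3}\}.$$

**Theorem 8 (Unobserved Actions).** *With $D_0$-secure learners, $D_0\ge1$, the variant without monitoring has regret $O(D_0\sqrt{T/s})$ against any given opponent and violation $O(D_0\sqrt T)$ in self-play. Each bound holds with probability at least $1-p$.*

The proofs are in Appendix D. A learner's final-time guarantee extends to initial segments, up to a martingale term, because the opponent could switch to a minimax policy at any moment.

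The hard games of Theorem 3 have one decision per episode, so Exp3.P (Auer et al., 2002) gives $D_0=\tilde O(\sqrt N)$ on them. On those games, two efficient algorithms are in equilibrium up to $\epsilon$ per episode with $T=\tilde O(N/\epsilon^2)$, while equilibrium policies need $N^{2-o(1)}/\epsilon^2$ episodes.

For general MGs, the learner of Liu et al. (2026) gives $D_0=\tilde O(L^{3/2}|X|\sqrt{|A|+|B|})$ against opponents that use a Markov policy in each episode. That learner is not computationally efficient.

## 6. Concluding Remarks

One coupled constraint removes the computational and statistical advantages of zero-sum games when equilibrium is required of policies. When it is required of learning algorithms, arbitrary transitions and any number of constraints can be handled efficiently.

Our algorithms treat fixed rewards and do not cover the adversarial rewards of Ding et al. (2023). We have not optimized the factor $D$. We also leave open whether the weaker guarantee of Corollary 6(ii) admits a $\sqrt T$ rate when $\xi=0$.

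## References

- E. Altman and A. Shwartz. Constrained Markov games: Nash equilibria. *Advances in Dynamic Games and Applications*, 2000.
- E. Altman and E. Solan. Constrained games: the impact of the attitude to adversary's constraints. *IEEE Trans. Automatic Control*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.
- Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.
- M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. On the role of constraints in the complexity of min-max optimization. Preprint, 2024.
- M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. The complexity of correlated equilibria in generalized games. arXiv:2506.01899, 2025.
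- R. Brafman and M. Tennenholtz. Efficient learning equilibrium. *Artificial Intelligence*, 2004.
- M. Braverman and J. Mao. Simulating noisy channel interaction. *ITCS*, 2015.
- X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
- Z. Chen, S. Ma, and Y. Zhou. Finding correlated equilibrium of constrained Markov game: a primal-dual approach. *NeurIPS*, 2022.
- C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. *STOC*, 2021.
- D. Ding, X. Wei, Z. Yang, Z. Wang, and M. Jovanović. Provably efficient generalized Lagrangian policy optimization for safe multi-agent reinforcement learning. *L4DC*, 2023.
- Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. Preprint, 2020.
- G. Farina, A. Kontogiannis, I. Panageas, and V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
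- M. Göös and A. Rubinstein. Near-optimal communication lower bounds for approximate Nash equilibria. *FOCS*, 2018.
- A. Kalai and E. Kalai. Cooperation in strategic games revisited. *Quarterly J. Economics*, 2013.
- M. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 2005.
- J. Liu, H. Luo, L. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- J. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.
- A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.
- A. Tossou, C. Dimitrakakis, J. Rzepecki, and K. Hofmann. A novel individually rational objective in multi-agent multi-armed bandits. *AAMAS*, 2020.
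- Q. Xie, Y. Chen, Z. Wang, and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*, 2020.
- T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. *ICML*, 2021.

# Supplementary Materials

## A. Proof of Theorem 1

Put $\epsilon=\eta\kappa/8$ and $\ell_+=\ell_1+\ell_2$. Expectations refer to the given profile.

**Multipliers.** Fix the max-player's part of the profile. The pairs of expected reward and expected utility available to the min-player form a compact convex set. Choosing $u=3$ gives $C-5\le-2+2\eta<0$. By Lagrange duality, there is $\lambda_1\ge0$ such that the minimum of the expected Lagrangian $R+\lambda_1(C-5)$ equals the best safe reward $\mathrm{OPT}$.

A deviation does not change the law of $w$, and $\ell_1-u\ell_+\in[-5,1]$. The expected reward therefore varies by at most $9/2+6\eta$. Comparing with $u=3$ gives

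$$\lambda_1\le\frac{9/2+6\eta}{2-2\eta}\le3.$$

The equilibrium conditions are $\mathbb ER\le\mathrm{OPT}+\epsilon$ and $\mathbb EC-5\le\epsilon$. So no deviation lowers the expected Lagrangian by more than $4\epsilon$. Also,

$$\lambda_1(\mathbb EC-5)\ge\mathrm{OPT}-\mathbb ER\ge-\epsilon.$$

The same conclusions hold for the max-player, with some $\lambda_2\in[0,3]$.

Completing squares gives, for suitable functions $\phi_1$ and $\phi_2$,

$$R+\lambda_1(C-5)=\tfrac12(u-\lambda_1)^2+\eta\big[\ell_1+(\lambda_1-u)\ell_+\big]+\phi_1(w),\tag{2}$$

$$-R+\lambda_2(C-5)=\tfrac12(w-\lambda_2)^2+\eta\big[\ell_2+(u+\lambda_2-1)\ell_+\big]+\phi_2(u).\tag{3}$$

A deviation of player $i$ leaves the expectation of $\phi_i$ unchanged.

**Efforts are close to multipliers.** The two brackets lie in $[-6,7]$ and $[-2,11]$. Let the min-player move to the grid point nearest to $\lambda_1$. Then (2) gives

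$$\mathbb E(u-\lambda_1)^2\le\kappa^2/4+8\epsilon+26\eta\le\kappa^2/4+27\eta\le\kappa^2.$$

The same argument applies to (3). Hence $\mathbb E|u-\lambda_1|\le\kappa$ and $\mathbb E|w-\lambda_2|\le\kappa$.

**The multipliers add up to about one.** Approximate feasibility gives $\mathbb E(u+w)\ge1-\epsilon$, so $\lambda_1+\lambda_2\ge1-\epsilon-2\kappa\ge1/2$. Since $(\lambda_1+\lambda_2)(\mathbb EC-5)\ge-2\epsilon$, we get $\mathbb EC-5\ge-4\epsilon$. Thus $\mathbb E(u+w)\le1+2\eta+4\epsilon\le1+\kappa$. It follows that

$$|\lambda_1+\lambda_2-1|\le3\kappa,\qquad\mathbb E|u+\lambda_2-1|\le4\kappa.$$

**Play in $G$.** Let $\delta_i$ be player $i$'s best-response gain at $\sigma_z$, averaged over $z$. Let that player keep its effort rule and, given $z$, play a best response in $G$. The joint law of $(z,u,w)$ is unchanged, and $\mathbb E\ell_i$ falls by $\delta_i$. The conditional mean of $\ell_+$ given $u$ changes by at most $2$. From (2) and (3),

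$$\eta\delta_1\le4\epsilon+2\eta\kappa,\qquad\eta\delta_2\le4\epsilon+8\eta\kappa.$$

Adding gives $\delta_1+\delta_2\le11\kappa$. ∎

## B. Proofs of Theorems 2 and 3 and Proposition 4

Let $M_1,M_2\in[0,1]^{n\times n}$ be loss matrices. We use the following results.

- Finding a pair of gap at most $1/n$ is PPAD-hard (Chen et al., 2009).
- Under the exponential time hypothesis for PPAD, some constant gap requires time $n^{\log^{1-o(1)}n}$ (Rubinstein, 2016).
- If two parties hold $M_1$ and $M_2$, reaching some constant gap $\delta_0>0$ with probability $2/3$ requires $n^{2-o(1)}$ bits of randomized communication (Göös and Rubinstein, 2018, Theorem 1).
- Consider a protocol with $k$ uses of a binary symmetric channel with crossover probability $1/2-\eta$ and feedback. Its transcript can be simulated exactly with public coins and $O(\eta^2k+1)$ noiseless bits in expectation (Braverman and Mao, 2015, Theorem 3.1).

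In each lift below, we add constants and divide rewards, utilities and the budget by $14$ to meet the normalization of Section 2. This divides the required accuracy by $14$ and leaves unilateral slack $(2-2\eta)/14>1/8$. Action sets are padded with duplicates when needed.

**Proof of Theorem 2.** Take $\kappa=1/(100n)$ and $\eta=\kappa^2/36$. By Theorem 1, some $\sigma_z$ has gap at most $11\kappa$, and we can find it by enumeration.

*(a)* Lift the matrix game with $u$ hidden. In the first step, the players choose $(u,i)$ and $(w,j)$. They receive the reward in (1) with $\ell_k=M_k(i,j)$, and the utilities $3-u$ and $3-w$.

The max-player then moves to a state $y\in\{0,1\}$ with mean $(M_1+M_2)(i,j)/2$, where its utility is $2\eta y$. No later action matters. All expected totals equal those of the lift.

*(b)* Let $G$ be the following game. The players choose $i$ and $j$. The second player then sees $i$ and names a row $i'$. The losses are

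$$3\ell_1=M_1(i',j)+2\cdot\mathbb 1\{i'=i\},\qquad3\ell_2=M_2(i',j)+2\cdot\mathbb 1\{i'\ne i\}.$$

Lift $G$ with $u$ announced. The min-player's state records $u$ and then $(u,i)$, and the max-player's state records $j$. These chains are independent. The sum $\ell_1+\ell_2$ depends only on $(j,i')$, which are the max-player's own state and action. So the lift is in the independent model with visible states and horizon three.

Take a pair in $G$ with best-response gains $\delta_1$ and $\delta_2$. Let $\omega=\Pr(i'\ne i)$, and let $\delta_1',\delta_2'$ be the gains in the matrix game at the laws of $i$ and $j$.

Relative to naming $i$, a wrong name raises $3\ell_2$ by at least $1$ and lowers $3\ell_1$ by between $1$ and $3$. Deviating to a best column with correct naming gives $\delta_2'+\omega\le3\delta_2$. Deviating to a best row gives $\delta_1'\le3\delta_1+3\omega$. Therefore

$$\delta_1'+\delta_2'\le9(\delta_1+\delta_2)\le99\kappa<1/n.$$

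*(c)* View the game in (a) as a one-step game with actions $a,b\in\{1,\dots,N\}$, expected utility $\bar c(a,b)\in[0,1]$ and budget $d$. Keep its reward.

Let the min-player's utility $U$ be $a$ or $2N+1-a$ with equal probability. Let the max-player's utility be $W=2N+1-Z$, where $Z\in\{1,\dots,2N+1\}$ is independent of $U$ and

$$\Pr(Z\le k)=\begin{cases}\dfrac{k-1+\bar c(k,b)}{2N}&\text{for }1\le k\le N,\\[8pt]\dfrac{k-1}{2N}&\text{for }N<k\le2N+1.\end{cases}$$

This is a distribution function that depends only on $b$. We have

$$\Pr(U+W>2N)=\Pr(Z\le U)=\frac{2N-1+\bar c(a,b)}{4N}.$$

Bounding this probability by $(2N-1+d)/(4N)$ is exactly the original constraint, with tolerance and slack divided by $4N$. Dividing $U$, $W$ and the threshold by $4N$ normalizes them.

For the quasi-polynomial bound in (a) and (b), take $\kappa$ to be a small constant, so that $N=O(n)$. ∎

**Remark (Single controller).** Appendix A uses finiteness of $G$ only to make the attainable values convex and compact. This also holds in discounted MGs. If the min-player controls the transitions of $G$ and $u$ is stored in the state, then the lift has a single controller too.

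Farina et al. (2026, Theorem 4.4) prove PPAD-hardness of stationary coarse correlated equilibria, with constant error at every state, in discounted single-controller games. Start $G$ from a uniform state. The gap at each state is then at most the number of states times the overall gap. So stationary $\epsilon$-equilibria of discounted zero-sum single-controller games with one constraint are PPAD-hard for inverse-polynomial $\epsilon$.

**Proof of Theorem 3.** Fix an admissible constant $\kappa\le\delta_0/110$ and put $\eta=112\epsilon/\kappa$. For small $\epsilon_0$, we have $\eta\le\kappa^2/36$.

The players choose $(u,i)$ and $(w,j)$. The next state is $(u,Z_1,Z_2)$, where the $Z_k$ are independent bits with means $\frac12+\eta(2M_k(i,j)-1)$. At that state, the $\eta$-terms of (1) are paid with

$$\ell_k=\tfrac12+\frac{Z_k-1/2}{2\eta}.$$

Here $|\eta\ell_k|\le1/3$, so the normalization applies. The mean of $\ell_k$ is $M_k(i,j)$ and no later action matters. All expected totals therefore equal those of the lift of $(M_1,M_2)$. Only the kernel depends on the matrices. There are $4|\Gamma|+2$ states and $N=|\Gamma|n$ actions.

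Two parties holding $M_1$ and $M_2$ can run a $T$-episode learner with public coins. To generate $Z_k$, party $k$ privately draws a bit of mean $M_k(i,j)$ and sends it through the channel with crossover probability $1/2-\eta$. This takes $2T$ channel uses. Treating the private coins as part of the inputs, the parties simulate the run with $O(\eta^2T+1)$ expected bits.

They then draw one pair from the returned lottery. If the learner succeeded, Theorem 1 and Markov's inequality give gap at most $110\kappa\le\delta_0$ with probability at least $0.9$. Truncating the protocol at ten times the bound on its expected length leaves success probability at least $0.7$. Hence $\eta^2T+1\ge n^{2-o(1)}$, which proves the theorem. ∎

**Proof of Proposition 4.** At $\lambda=2/s$, comparison with a response of slack $s$ shows that every pair of gap $\epsilon$ satisfies

$$\lambda(\mathbb EC-d)\le1+\epsilon-\lambda s\le0.$$

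If the pair returned at $\lambda=0$ is safe, we are done. Otherwise bisect, keeping an unsafe pair at $\lambda_-$ and a safe pair at $\lambda_+$, until $\lambda_+-\lambda_-\le\epsilon$.

Choose a lottery over the two pairs with $\mathbb EC=d$. In either pair, each player gains at most $2\epsilon$ at price $\lambda_+$. A safe deviation does not increase $\lambda_+\mathbb EC$, so it gains at most $2\epsilon$ in reward. ∎

## C. Proofs of Theorem 5 and Corollary 6

Let $q^t$ be the true occupancy measure of episode $t$ given the past. Put $e^t=\langle q^t,\rho^t\rangle$ and $K=3D/L$. We work on the event of Lemma 10 and treat the min-player; the other case is symmetric.

**Optimism.** Suppose a behavior has occupancy measure $q$ under $P$ and $\bar q$ under $\bar P^t$. Lemma 9 gives

$$|\langle q-\bar q,r\rangle|\le\min\{\langle q,\rho^t\rangle,\langle\bar q,\rho^t\rangle\},\qquad\langle\bar q,\rho^t\rangle\le(L+1)\langle q,\rho^t\rangle.\tag{4}$$

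The first inequality implies $v\in J^t$. Since $\Delta(P)\subseteq\Delta^t$, both settlement programs are feasible and $\xi^t\ge\xi$.

Whenever the min-player executes $\pi^t$ independently of the opponent, we have $\langle\bar q,r-\rho^t\rangle\le\underline v^t\le v$. By (4),

$$\langle q^t,r\rangle\le v+(L+2)e^t.\tag{5}$$

**Regret in self-play.** In a settlement, the kernel of $\hat q^t$ is within $2\rho^t$ of $P$. So for $f\in\{r,c_1,\dots,c_m\}$,

$$|\langle q^t-\hat q^t,f\rangle|\le2e^t.\tag{6}$$

Suppose first that $\xi^t<0$. The rewards of safe points of $\Delta^t$ form an interval that contains $I$ and is disjoint from $J^t$. The endpoint nearest to $J^t$ lies in $[v,v_-]$ or in $[v_+,v]$. In both cases,

$$\min\{v,v_+\}\le\langle\hat q^t,r\rangle\le\max\{v,v_-\}.\tag{7}$$

Call a settlement *earning* if $\xi^t\ge0$, and let $M$ be the number of these. Each adds at least $\gamma=\max\{\xi/2,T^{-1/3}\}$ to the credit.

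In a contest, optimality of $\pi^t$ and $\mu^t$ together with (4) gives

$$\overline v^t-\underline v^t\le\langle\bar q,r+\rho^t\rangle-\langle\bar q,r-\rho^t\rangle\le2(L+1)e^t.$$

By Lemma 10(iii), the length of $J^t$ after $n\ge1$ contests is thus at most $2(L+1)K/\sqrt n\le12D/\sqrt n$.

The credit is below one when the $k$-th earning settlement starts. The number $n$ of earlier contests therefore exceeds $(k-1)\gamma-1$, so $\max\{1,n\}\ge k\gamma/3$. Both $v$ and $\langle\hat q^t,r\rangle$ lie in $J^t\cap[0,1]$. Hence

$$\sum_{t\text{ earning}}|\langle\hat q^t,r\rangle-v|\le\sum_{k=1}^M12D\sqrt{\frac3{k\gamma}}\le42D\sqrt{M/\gamma}.\tag{8}$$

Combining (5)–(8) with Lemma 10 gives, for all $\tau\le T$,

$$\mathrm{Regret}_1(\tau)\le O\big(D\sqrt T+D\sqrt{M/\gamma}\big).\tag{9}$$

**Constraint violation.** A contest exceeds each budget by at most one, and the number of contests is at most the total credit earned. Every $\hat q^t$ is safe, and an earning one has slack $\xi^t$. By (6) and Lemma 10,

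$$\mathrm{Violation}(T)\le\Big[3K\sqrt T+\sum_{t\text{ earning}}\big(\max\{\xi^t/2,T^{-1/3}\}-\xi^t\big)\Big]_+.\tag{10}$$

**Rates.** Each summand in (10) is at most $T^{-1/3}$. Since $M\le T$ and $\gamma\ge T^{-1/3}$, both (9) and (10) are $O(DT^{2/3})$. The sharper bounds follow in three cases.

*Case $0<\xi<2T^{-1/3}$.* Here $T^{2/3}\le\sqrt{2T/\xi}$, so nothing more is needed.

*Case $\xi\ge2T^{-1/3}$.* Now $\gamma=\xi/2$, so (9) is $O(D\sqrt{T/\xi})$. Every settlement is earning, and settlements make up at least half of the episodes. Each summand in (10) is at most $-\xi/2$. The violation is at most $[3K\sqrt T-\xi T/4]_+$, which vanishes for $T\ge(36D/\xi)^2$.

*Case $\xi<0$.* In an earning settlement, (6) and the definition of $\zeta$ give $\zeta\le|\langle\hat q^t,r\rangle-v|+2e^t$. Summing and using (8) and Lemma 10(iii) yields $\zeta M\le48D\sqrt{M/\gamma}$. Thus $\sqrt M\le48D/(\zeta\sqrt\gamma)$. With $\gamma=T^{-1/3}$,

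$$D\sqrt{M/\gamma}\le48D^2T^{1/3}/\zeta,\qquad\gamma M\le\gamma\sqrt{TM}\le48DT^{1/3}/\zeta.$$

Substituting into (9) and (10) completes the self-play bounds.

**Arbitrary opponent.** Couple the actual run with a self-play run by using the same public coins and transition noise. With probability at least $1-p$, the event of Lemma 10 holds in both.

The runs agree before the first episode $\tau$ in which the opponent departs from a script. Bound (9) covers those episodes, and episode $\tau$ contributes at most one. Inequality (5) holds in every later episode. By Lemma 10, these contribute at most $(L+2)K\sqrt T+2\sqrt{T\iota}=O(D\sqrt T)$. This proves Theorem 5. ∎

**Proof of Corollary 6.** With $p=1/T$, the bounds of Theorem 5 hold in expectation. Write them as $T\delta$, where $\delta=O(E(T)/T)$.

If $v\in I$, each algorithm secures $v$ up to $\delta$ per episode. In particular, the average reward in self-play is within $\delta$ of $v$. This proves (i).

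For (ii), let $v^\circ=\min\{v_+,\max\{v,v_-\}\}$, the point of $I$ nearest to $v$. A deviation that meets the budgets has a safe average occupancy measure, so its average reward lies in $I$. Together with the regret bound, this shows that a deviating max-player obtains at most $v^\circ+\delta$. Likewise, a deviating min-player pays at least $v^\circ-\delta$.

In self-play, the average occupancy measure has slack at least $-\delta$. Mixing in a measure of slack $s_0$ with weight $\delta/(\delta+s_0)$ makes it safe. Its reward is therefore within $\delta/s_0$ of $I$. The two regret bounds then place it within $\delta/s_0$ of $v^\circ$. ∎

## D. Proofs of Theorems 7 and 8

**Proof of Theorem 7.** Each player either fights or yields.

- If both fight, the utility is $1$, and a random transition gives a Bernoulli reward of mean $v$.
- Otherwise the utility is $0$. The reward is $1$ if only the max-player fights, $0$ if only the min-player fights, and $1/2$ if both yield.

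The budget is $\xi$. Fighting is dominant, so the value is $v$. Mixing the two outcomes with one fighter shows that the margin is $\xi$.

We may assume $E\le T/12$. Compare $v=1/2$ with $v=1/2+\delta$, where $\delta=3E/T$. Put $n=\lfloor\xi T+E\rfloor$. Let $\mathcal A$ be the event that both players fight in at most $n$ episodes and the total reward is at most $T/2+E$.

By hypothesis, $\mathcal A$ has probability at least $3/4$ in the first game and at most $1/4$ in the second. It is determined by the players' coins and the first $n$ Bernoulli draws. Each draw contributes Kullback–Leibler divergence at most $4\delta^2$, so Pinsker's inequality gives $4n\delta^2\ge1/2$. That is,

$$E^2(\xi T+E)\ge T^2/72.$$

Hence $E^2\xi T\ge T^2/144$ or $E^3\ge T^2/144$, and the claim follows. ∎

**Proof of Theorem 8.** Each player starts at most $T+2$ learners. So with probability at least $1-p$, all the learners run by players who follow the rule meet their guarantees. Let $n=\lceil T/(k+1)\rceil$. Let $Y_i$ be the sum of $R^t-v$ over the first $i$ contests. If the min-player follows the rule, then $Y_i\le D_0\sqrt n$ for all $i\le n$.

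Let $\tau\ge0$ be the last time at which $S\le0$, and let $i$ be the number of blocks completed by then. We split $\sum_t(R^t-v)$ into four parts.

- The contests contribute $Y_n$.
- The ordinary episodes up to $\tau$ contribute at most $kY_i+k$, because $S\le0$ at time $\tau$.
- Episode $\tau+1$ contributes at most one.
- In all later ordinary episodes, the min-player runs one fresh learner. These contribute at most $D_0\sqrt T$.

Therefore

$$\mathrm{Regret}_1(T)\le(k+1)(D_0\sqrt n+1)+D_0\sqrt T.$$

This is $O(D_0\sqrt{T/s})$ when $T>k$, and the bound $T$ suffices otherwise. The max-player is symmetric.

In self-play, every ordinary episode belongs to one of the two utility learners. For each of them, the value of the utility game is at most $d-s$. Since $n\le1+(T-n)/k$, we obtain

$$\sum_t(C_1^t-d)\le n-(T-n)s+2D_0\sqrt T\le1+2D_0\sqrt T-(T-n)s/2.\qquad∎$$

## E. Supporting Lemmas

Both lemmas are standard. We include proofs to fix the constants.

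**Lemma 9.** *Let two kernels be within total variation $\rho(x,a,b)$ at every triple. Let one joint behavior have occupancy measures $q$ and $q'$ under them. If the sum of $f$ along every path lies in $[0,F]$, then*

$$|\langle q-q',f\rangle|\le F\min\{\langle q,\rho\rangle,\langle q',\rho\rangle\}.$$

*Proof.* While the two paths agree, use the same actions and couple the transitions maximally. The probability that they ever separate is at most the expected sum of $\rho$ along either path. ∎

**Lemma 10.** *For any behavior of the players, the following hold together with probability at least $1-p/2$.*

- *(i) The kernels $P$ and $\bar P^t$ are within total variation $\rho^t$, for all triples and all $t$.*
- *(ii) For each $f\in\{r,c_1,\dots,c_m\}$ and $n\le T$, the realized total of $f$ in the first $n$ episodes is within $\sqrt{T\iota}$ of $\sum_{t\le n}\langle q^t,f\rangle$.*
- *(iii) For every $n$, the sum of $e^t$ over the first $n$ episodes is at most $K\sqrt n$. The same holds for the first $n$ contests and for the first $n$ earning settlements.*

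*Proof.* For (i), fix a triple and a sample count. Hoeffding's inequality over all subsets of next states gives failure probability at most $2^{|X|}e^{-2|X|\iota}\le e^{-\iota}$. Part (ii) is the Azuma–Hoeffding inequality.

For (iii), a triple visited $k$ times in the selected episodes contributes at most $2\sqrt{|X|\iota k}$ to the realized sum of $\rho^t$. There are at most $nL$ visits in all. By Cauchy–Schwarz, the realized sum is at most $2|X|\sqrt{L|A||B|n\iota}$.

Membership in each of the three sequences is decided before the episode begins. So Azuma–Hoeffding bounds the excess of the conditional means over the realized sum by $L\sqrt{n\iota}$, with failure probability at most $e^{-\iota}$. Since $L\le|X|$, the total is at most $K\sqrt n$.

A union bound over all these events gives failure probability at most $8mT|X||A||B|e^{-\iota}=p/2$. ∎
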